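# Size-Independent Phase Retrieval of Random Signals from One Noisy Spectrogram in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

Abstract—**We study the recovery of a Gaussian white noise signal on $\mathbb Z_M^d$ from the magnitudes of its noisy Gabor coefficients. One smooth window of width $\sqrt M$ is used on a dyadic lattice of redundancy $\rho$, and the noise is independent Gaussian of known level $\sigma$. For $d\ge2$ and $\sigma\le1$, we give a nearly linear time algorithm whose relative mean squared error tends to zero as $\rho$ grows, uniformly in $M$. It applies to every Schwartz window that is compactly supported, band-limited, or of Gaussian decay in time and frequency. For the Gaussian window and $e^{-c\rho^{1/d}}\le\sigma\le\rho^{-C}$, the error has order $\sigma^2/\rho$, as it would if the phases were measured. For $d=1$ and fixed $\rho$ and $\sigma>0$, no estimator is asymptotically better than zero.**

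## I. INTRODUCTION

In ptychography a localized beam is moved across an object, and a detector records the intensity of each diffraction pattern. The data are samples of a spectrogram. Each sample sees a small part of the time-frequency space, so distant phases must be related through many noisy comparisons. We ask whether the error must then grow with the size of the object.

Let $M\ge2$ and $q\le M$ be powers of two, and put $n=M^d$ and $R=\sqrt M$. The lattice $\Lambda=(q\mathbb Z_M)^{2d}$ has $\rho n$ points, where $\rho=(M/q^2)^d$. A Schwartz function $g$ on $\mathbb R^d$ of unit $L^2$ norm defines the window
$$\mathcal Pg(m)=R^{-d/2}\sum_{j\in\mathbb Z^d}g\big((m+Mj)/R\big),\qquad m\in\mathbb Z_M^d .$$
With $\pi(\lambda)$ denoting time-frequency shifts, we observe
$$y_\lambda=|\langle x,\pi(\lambda)\mathcal Pg\rangle+\sigma\varepsilon_\lambda|,\qquad\lambda\in\Lambda. \tag{1}$$
The entries of $x\in\mathbb C^n$ and $\varepsilon$ are independent standard complex Gaussians, and $\sigma$ is known. The error of an estimator is
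$$\mathcal E(\hat x)=\frac1n\,\mathbb E\min_\theta|\hat x-e^{i\theta}x|^2 .$$
In particular $\mathcal E(0)=1$.

The polarization method [4], [5] measures relative phases along the edges of an expander graph. Salanevich and Pfander [19] adapted it to Gabor frames, using a random window and logarithmically many additional masks. For Gaussian noise inside the modulus, their experiments suggested an error-to-noise ratio independent of the signal size. The bound proved later in [17] depends on that size. Recent guarantees for coded diffraction patterns [6], [12] also use logarithmically many random masks that cover the whole object.

For localized windows the known results are less favorable. Gabor phase retrieval is severely ill-posed [2], and lattice samples do not determine every function [3]. Stability bounds depend on a Cheeger constant [11] or a spectral gap [13], and deteriorate for large objects. Against adversarial noise this is unavoidable even for typical signals. Shifting $x$ by one sample gives an almost orthogonal vector, but changes the noiseless data by $O(M^{-1/2})$ in relative root mean square.

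We show that for random noise the answer depends on $d$.

- If $d\ge2$, $\sigma\le1$, and $g$ is compactly supported, band-limited, or of Gaussian decay in time and frequency, then $\mathcal E\le C_k(\log\rho)^{-k}$ is attainable for every $k$, uniformly in $M$ (Theorem III.4). Any prescribed accuracy is therefore reached from $O(n)$ samples of one spectrogram, with $O(n\log n)$ expected operations.
- If $d\ge2$, $g$ is the Gaussian and $\sigma\le\rho^{-C}$, then $\mathcal E\le C\sigma^2/\rho+Ce^{-c\rho^{1/d}}$ is attainable. The first term is optimal even when the phases are measured (Theorem III.5).
- If $d=1$ and $g$, $\rho$ and $\sigma>0$ are fixed, then every estimator has $\mathcal E\ge1-o(1)$ as $M\to\infty$. This follows from a lower bound for arbitrary frames (Theorem III.8).

To our knowledge, the first two statements are the first size-independent error bounds at a fixed noise level for one smooth localized window. They are averages over the signal, and their constants are not explicit. We do not prove exact recovery at fixed $\rho$ as $\sigma\to0$.

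The dichotomy arises because the time-frequency lattice has dimension $2d$. Abbe et al. [1] showed that phases on a grid can be synchronized at low noise in dimension at least three, and not in dimension two; see also [9]. Their edge observations are independent and unbiased. A spectrogram contains no edge observations, and those we extract are dependent and biased. We extract them by a regularized Wigner distribution deconvolution [18]. We synchronize them by combining least squares phase unwrapping [10] with a local correction of gross errors, in the spirit of the four-dimensional toric code [7]. The lower bound adapts Mermin's argument [16].

Section II treats synchronization with dependent errors. Section III gives the reconstruction algorithm and proves the three theorems.

Throughout, $D=2d$, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We write $O(t^{-\infty})$ for a quantity bounded by $C_kt^{-k}$ for every $k$. Constants do not depend on $M,q,\sigma$, and the exponents in $b^C$ and $N^C$ depend only on $d$. We use the Gaussian Poincaré inequality $\operatorname{Var}F\le C\,\mathbb E|\nabla F|^2$. We also use that a polynomial $X$ of degree at most two in Gaussian variables satisfies [14]
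$$\|X\|_p\le C_p\|X\|_2,\qquad \mathbb P(|X|>t\|X\|_2)\le Ce^{-ct},\qquad \mathbb E|\nabla X|^2\le C\|X\|_2^2. \tag{2}$$

## II. PHASE SYNCHRONIZATION WITHOUT EXPANSION

Let $D\ge4$ and $\mathbb T=\mathbb R^D/R\mathbb Z^D$. Let $G$ be the nearest neighbor graph on $\ell\mathbb Z^D/R\mathbb Z^D$, where $\ell\le1$ and $L=R/\ell$ is a large integer. Edges point in the positive coordinate directions.

A $k$-*cochain* is a function on the $k$-dimensional cells of this grid. We denote the coboundary by $\delta$, so that $\delta\theta(\lambda,\mu)=\theta_\mu-\theta_\lambda$ and $\delta^2=0$. The Laplacian is $\Delta=\delta\delta^*+\delta^*\delta$, and $\Delta^{-1}$ is its pseudoinverse. Every 1-cochain has the Hodge decomposition
$$\eta=\delta\Delta^{-1}\delta^*\eta+\delta^*\Delta^{-1}\delta\eta+\operatorname{av}\eta, \tag{3}$$
where $\operatorname{av}\eta$ takes, on the edges of direction $k$, the average value $\operatorname{av}_k\eta$ over those edges.

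The eigenvalues of $\Delta$ are $\Omega(\xi)=4\sum_k\sin^2(\pi\ell\xi_k)\ge16\ell^2|\xi|^2$, for $\xi\in\mathbb Z^D/R$ in the centered cube of side $1/\ell$. Since $R^{-D}\sum_{0<|\xi|\le s}|\xi|^{-2}\le Cs^{D-2}$, Plancherel's identity gives
$$|\delta\Delta^{-1}\mathbf 1_\lambda|^2\le C,\qquad |\delta\Delta^{-1}F|^2\le C\ell^{-2}\Big(\ell^D\big(\textstyle\sum_\lambda|F(\lambda)|\big)^2+|F|^2\Big). \tag{4}$$
For the second bound, split the sum at $|\xi|=1$.

The quantities $(\Delta^{-1}\delta^*\eta)(\lambda)$ and $L\operatorname{av}_k\eta$ both have the form $\sum_ef_e\eta_e$. We call these $f$ the *test cochains*. They satisfy $|f|\le C$.

Fix a large parameter $b\ge1/\ell$. Consider a centered circular complex Gaussian vector $Z$ whose coordinates are attached to points of $\mathbb T$. We call $Z$ *regular* if, for some fixed $c_2$:

- each unit cube carries at most $b^{c_2}$ coordinates;
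- the covariance matrix is at least $b^{-c_2}I$;
- coordinates at distance $s\ge b$ have covariance $O(s^{-\infty})$.

The constants in this definition affect only how large $b$ must be.

**Lemma II.1.** *Let $Z$ be regular and $b$ large.*

*(i) If events $A_1,\dots,A_j$ are determined by $Z$ in balls of radius $2b$ whose centers are at least $5b$ apart, then $\mathbb P(\bigcap A_i)\le\prod_i3\,\mathbb P(A_i)^{1/2}$.*

*(ii) If each $F_e$ is determined by $Z$ within distance $t\ge b$ of the midpoint of $e$, then*
$$\operatorname{Var}\sum_ef_eF_e\le(bt)^C|f|^2\max_e\|F_e\|_2^2 .$$

*Proof.* Whiten each ball separately, and write the joint covariance as $I+H$. Let $\mathcal L$ be the density of the joint law with respect to the product of its marginals. If $\|H\|_{\rm op}\le\frac12$, diagonalization shows that, under the product law,
$$\mathbb E\mathcal L^2=\det(I-H^2)^{-1}\le e^{2|H|^2}.$$
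In (i), regularity and the Schur test give $\|H\|_{\rm op}\le\frac12$ and $|H|^2\le j$. The Cauchy–Schwarz inequality yields the claim.

In (ii), two balls with centers at distance $s\ge4t$ have $|H|\le s^{-2D}$. Functions of these balls have correlation at most $(\mathbb E\mathcal L^2-1)^{1/2}\le Cs^{-2D}$. At most $C(bt)^D$ edges lie within distance $4t$ of a given one. The Schur test concludes the proof. ∎

**Lemma II.2.** *Let $1\le k<D$, and let $\omega$ be an integer $k$-cochain on $\mathbb Z^D$ with $\delta\omega=0$, supported in a box of side $t\ge1$. Then $\omega=\delta\omega'$ for an integer cochain $\omega'$ supported within distance one of the box, with $\max|\omega'|\le(Ct)^D\max|\omega|$. It is given by a rule that commutes with translations and takes time polynomial in $t$.*

*Proof.* In dimension one, let $p$ vanish on 0-cochains and move the total mass of a 1-cochain to the first edge of the enlarged interval. Let $Hf$ be the sequence of partial sums of $f-pf$. Then $I-p=\delta H+H\delta$. Tensor products give $I-p^{\otimes D}=\delta H_D+H_D\delta$, and $p^{\otimes D}$ vanishes in degrees below $D$. Take $\omega'=H_D\omega$, using the smallest box containing the support. ∎

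Suppose we are given angles $\alpha\equiv\delta\theta+\eta\pmod{2\pi}$, where $\eta_e\in(-\pi,\pi]$ are errors.

ALGORITHM 1 (SYNCHRONIZATION):
1) Input: $\alpha$ and a calibration cochain $\beta$, constant in each direction.
2) Let $\varphi$ be the representative of $\delta\alpha$ in $(-\pi,\pi]$.
3) Split the integer 3-cochain $\delta\varphi/2\pi$ into connected components, two cells being adjacent if they lie in a common grid cube. Each component is annihilated by $\delta$.
4) If a component has diameter at least $L/5$ steps, return $\hat\theta=0$. Otherwise apply Lemma II.2 to each component, and let $\hat\tau$ be the sum of the results.
5) Set $\alpha'=\alpha-\delta^*\Delta^{-1}(\varphi-2\pi\hat\tau)-\beta$.
6) For each $k$, sum $\alpha'$ along one closed line of direction $k$ and reduce the sum to $(-\pi,\pi]$. Subtract $1/L$ times the result from $\alpha'$ on all edges of that direction.
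7) Output: the phases $\hat\theta$ obtained by propagating $\alpha'$ along a spanning tree.

**Proposition II.3.** *Let $Z$ be regular and $b$ large. Suppose that $\eta$ has a translation invariant law and that $\eta_e$ is determined by $Z$ within distance $2b$ of the midpoint of $e$. Suppose also that $\mathbb P(|\eta_e|\ge\pi/4)\le p\le b^{-C_0}$, with $C_0=C_0(d)$ large.*

*Then there is an integer 1-cochain $\nu$, a translation equivariant function of $\eta$, such that*
$$\operatorname{Var}\sum_ef_e\nu_e\le b^Cp^{1/2}|f|^2\quad\text{for all }f. \tag{5}$$
*Put $\tilde\eta=\eta+2\pi\nu$ and $\psi=\Delta^{-1}\delta^*\tilde\eta$, and let $\beta$ be an independent copy of $\operatorname{av}\tilde\eta$. Then $\mathbb E\psi=0$, and Algorithm 1 returns $\hat\theta\equiv\theta+\psi+\theta_0$ for some global phase $\theta_0$, except with probability at most*
$$b^Cp^{1/2}+2\sum_k\mathbb P\big(L|\operatorname{av}_k\tilde\eta-\mathbb E\operatorname{av}_k\tilde\eta|\ge\pi/2\big). \tag{6}$$

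*Proof.* Call $e$ bad if $|\eta_e|\ge\pi/4$. The integer 2-cochain $\tau=(\varphi-\delta\eta)/2\pi$ is bounded by 2 and vanishes on squares with no bad edge. Split its support into *clusters* by joining squares at sup-norm distance at most three steps.

Let $r=\lceil5b/\ell\rceil\le6b^2$. A cluster of diameter at least $t$ steps through a given square contains a chain of bad edges, with bounded jumps, that travels distance $t/2-O(1)$. Select its first edge. Then repeatedly select the edge following the chain's last visit to the $r$-neighborhood of the latest selection.

This gives $j=\max(1,\lfloor ct/r\rfloor)$ bad edges, pairwise more than $r$ steps apart, with consecutive ones within $2r$ steps. There are at most $(Cr)^{Dj}$ such sequences. By Lemma II.1(i),
$$\mathbb P(\text{the cluster has diameter}\ge t)\le(b^Cp^{1/2})^j\le b^{C'}p^{1/2}e^{-ct/b^2}. \tag{7}$$
Summing over squares, a cluster of diameter at least $L/10$ exists with probability at most $b^Cp^{1/2}$.

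Let $\mathcal C$ be a smaller cluster, and $\tau_{\mathcal C}$ the restriction of $\tau$ to it. We have $\delta\varphi/2\pi=\delta\tau$. Since clusters are separated, the components of $\delta\tau_{\mathcal C}$ are components of $\delta\tau$. Let $\hat\tau_{\mathcal C}$ be the sum of their primitives from Lemma II.2. Then $\delta(\tau_{\mathcal C}-\hat\tau_{\mathcal C})=0$, so the same lemma gives $\tau_{\mathcal C}-\hat\tau_{\mathcal C}=\delta\nu_{\mathcal C}$. Define $\nu=\sum\nu_{\mathcal C}$, summing over clusters of diameter below $L/10$.

The contribution to $\nu_e$ of clusters with diameter in $[t,2t)$ is at most $(2t)^C$. It is determined by $\eta$ within $Ct$ steps of $e$, and it vanishes unless such a cluster lies there. Apply (7) and Lemma II.1(ii), and sum the standard deviations over dyadic $t$. This proves (5).

If there is no large cluster, then $\varphi-2\pi\hat\tau=\delta\tilde\eta$. By (3), step 5 produces
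$$\alpha'\equiv\delta(\theta+\psi)+\operatorname{av}\tilde\eta-\beta .$$
Step 6 removes the last two terms exactly if $L|\operatorname{av}_k\tilde\eta-\beta_k|<\pi$ for all $k$. This gives (6). Finally, $\mathbb E\tilde\eta$ is constant in each direction, so $\delta^*\mathbb E\tilde\eta=0$ and $\mathbb E\psi=0$. ∎

## III. POLARIZATION WITHIN A SINGLE SPECTROGRAM

The time-frequency shifts on $\mathbb Z_M^d$ and on $\mathbb R^d$ are
$$\pi(k,l)x(m)=e^{2\pi il\cdot m/M}x(m-k),\qquad \pi(z)h(t)=e^{2\pi iz_2\cdot t}h(t-z_1).$$
For $z\in\mathbb Z^D/R$ we have $\mathcal P\pi(z)=\pi(Rz)\mathcal P$. We therefore identify $\Lambda$ with $a\mathbb Z^D/R\mathbb Z^D\subset\mathbb T$, where $a=q/R=\rho^{-1/D}$. Note that $R\ge1/a$.

For Schwartz functions $h,h'$, put
$$h_z=\mathcal P\pi(z)h,\qquad V_h(z)=\langle x,h_z\rangle,\qquad A_{hh'}(\xi)=\langle\pi(\xi)h',h\rangle,\qquad A=A_{gg}.$$
Define the character $e_\xi$ by $\pi(z)^*\pi(\xi)\pi(z)=e_\xi(z)\pi(\xi)$. Poisson summation gives
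$$\langle\mathcal Ph',\mathcal Ph\rangle=\sum_{p\in R\mathbb Z^D}\langle\pi(p)h',h\rangle,\qquad |\langle h_z,h'_w\rangle|=O\big((1+\operatorname{dist}_{\mathbb T}(z,w))^{-\infty}\big). \tag{8}$$

**Lemma III.1.** *With $c(\xi)=n^{-1}\langle x,\pi(R\xi)x\rangle$,*
$$V_h(z)\overline{V_{h'}(z)}=\sum_{\xi\in\mathbb Z^D/R}c(\xi)A_{hh'}(\xi)e_\xi(z). \tag{9}$$
*If $|r(\xi)|\le(1+|\xi|)^{-D-1}$, then $\|\sum c(\xi)r(\xi)\|_2\le C$. If $r$ is supported in $0<|\xi|<R/2$, then $\|\sum c(\xi)r(\xi)\|_2^2=R^{-D}\sum|r(\xi)|^2$.*

*Proof.* Expand $xx^*$ in the orthogonal basis of discrete time-frequency shifts and apply (8). This gives (9). The mean of $c(\xi)$ is 1 on $R\mathbb Z^D$ and 0 elsewhere. The covariance of $c(\xi)$ and $c(\xi')$ is $R^{-D}$ if $\xi-\xi'\in R\mathbb Z^D$, and 0 otherwise. Both estimates follow. ∎

**Definition III.2.** *The window $g$ is* admissible *if there are a subspace $H\in\{\{0\}\times\mathbb R^d,\ \mathbb R^d\times\{0\},\ \mathbb R^{2d}\}$ and numbers $w>0$, $0<\gamma<\dim H$, such that*
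$$\operatorname{vol}\{\xi:\ \operatorname{dist}(\xi,H)\le w,\ |\xi|\le K,\ |A(\xi)|\le e^{-K^\gamma}\}=O(K^{-\infty}).$$

In particular, the ambiguity function $A$ may vanish on hypersurfaces.

**Lemma III.3.** *Let $d\ge2$. A Schwartz window $g$ is admissible if $g$ or $\hat g$ has compact support, or if $|g(t)|+|\hat g(t)|\le Ce^{-c|t|^2}$.*

*Proof.* We use Cartan's estimate [15, Lecture 11]. If $F$ is holomorphic for $|z|\le6K$, with $|F|\le e^T$, $T\ge1$ and $|F(0)|\ge\frac12$, then $\{t\in[-K,K]:|F(t)|\le u\}$ has length at most $CKu^{c/T}$ for $0<u<1$. In $m$ variables, restriction to real lines through the origin gives the volume bound $CK^mu^{c/T}$.

If $g$ has compact support, then $A(s,\cdot)$ is entire and bounded by $e^{C|\cdot|}$, and $|A(s,0)|\ge\frac12$ for small $|s|$. Take $T=CK$, $H=\{0\}\times\mathbb R^d$ and $\gamma=3/2$. The band-limited case follows by the Fourier transform.

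In the last case $g$ is entire with $|g(t+iy)|\le Ce^{C|y|^2}$. Hence $A$ is entire and bounded by $Ce^{C|\xi|^2}$. Take $T=CK^2$, $H=\mathbb R^{2d}$ and $\gamma=3$. ∎

### A. Algorithm

We use the graph $G$ of Section II, with $\ell/a$ a power of two. Choose auxiliary unit norm windows $h_1,\dots,h_N$, and put $v(z)=(V_{h_j}(z))_{j\le N}$. These windows are never used for measuring. We attach the vector $v(\lambda)$ to the vertex $\lambda$ because a vector is much less likely to be small than a single coefficient.

Fix a coordinate direction $\mathbf e$ of $\mathbb R^D$, and let $v^t(z)=(V_{\pi(t\mathbf e)h_j}(z))_j$. This is $v(z+t\mathbf e)$ times a known unimodular factor. By (9),
$$P_t(z):=v^t(z)v^{-t}(z)^*=\sum_\xi c(\xi)A_t(\xi)e_\xi(z)$$
for a known matrix function $A_t$. The spectrogram $|V_g|^2$ has the same expansion with $A$ in place of $A_t$. Division by $A$ therefore takes over the role of the polarization identity.

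Let $\chi$ be a smooth real even cutoff, supported where $A\ne0$ and $|\xi|_\infty<1/(2a)$. Define
$$m_t=\chi A_t/A,\qquad \kappa_t(z)=\int m_t(\xi)e_\xi(z)\,d\xi,\qquad T_tF(z)=a^D\!\!\sum_{\lambda\in a\mathbb Z^D,\ |z-\lambda|\le b}\!\!\kappa_t(z-\lambda)F(\lambda),$$
where functions on $\Lambda$ are extended periodically. Our estimate of $P_t$ is $Y_t=T_t(y^2-\sigma^2)$. Since $m_0(\xi)^*=m_0(-\xi)$, the filter $T_0$ maps real functions to Hermitian matrices.

Without the restriction $|z-\lambda|\le b$, the filter maps $e_\xi$ to $\sum_{\xi'\in\xi+\mathbb Z^D/a}m_t(\xi')e_{\xi'}$. By Lemma III.1, it then maps $|V_g|^2$ to
$$\sum_\xi c(\xi)\chi(\xi)A_t(\xi)e_\xi(z)+O_{L^2}\Big(\sup|m_t|\sup_{|\xi|_\infty\ge1/(2a)}(1+|\xi|)^{D+1}|A(\xi)|\Big). \tag{10}$$

For an edge $e=(\lambda,\mu)$ with midpoint $\zeta$, write $v^{\ell/2}(\zeta)=\gamma_+v(\mu)$ and $v^{-\ell/2}(\zeta)=\gamma_-v(\lambda)$.

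ALGORITHM 2 (RECONSTRUCTION):
1) Compute $Y_0$ at the vertices and $Y_{\ell/2}$ at the midpoints of edges.
2) Let $u_\lambda$ be a unit top eigenvector of $Y_0(\lambda)$, chosen by a fixed rule. Let $s_\lambda$ be the positive part of its eigenvalue.
3) Set $\alpha_e=\arg(u_\mu^*Y_{\ell/2}(\zeta)u_\lambda)-\arg(\gamma_+\bar\gamma_-)$.
4) Simulate the experiment once with an independent known signal. Compute its errors $\eta$, defined below, and set $\beta=\operatorname{av}\tilde\eta$ as in Proposition II.3.
5) Run Algorithm 1 on $\alpha,\beta$ to obtain $\hat\theta$.
6) Output $\hat x=\ell^D\sum_{\lambda\in G}e^{i\hat\theta_\lambda}\sqrt{s_\lambda}\,u_\lambda(1)\,(h_1)_\lambda$.

For fixed $g$ and $\rho$, given the window samples and filter coefficients, this takes $O(n\log n)$ expected arithmetic operations. Indeed, steps 1–3 are local, lattice Gabor transforms and $\Delta^{-1}$ are computed by the FFT, and (7) bounds the cost of treating the clusters.

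The parameters are specified in the proofs. When $\rho$ is below a constant, the algorithm returns 0.

**Theorem III.4.** *Let $d\ge2$ and let $g$ be admissible. For every $k$ there is $C=C(g,k)$ such that, for all powers of two $M,q$ with $\rho\ge2$ and all $0\le\sigma\le1$, Algorithm 2 applied to the data (1) satisfies*
$$\mathcal E(\hat x)\le C(\log\rho)^{-k}.$$

**Theorem III.5.** *Let $d\ge2$ and $g(t)=2^{d/4}e^{-\pi|t|^2}$. There are $c,C>0$, depending only on $d$, such that for all powers of two $M,q$ with $\rho\ge1$ and all $0\le\sigma\le\rho^{-C}$, Algorithm 2 applied to the data (1) satisfies*
$$\mathcal E(\hat x)\le C\frac{\sigma^2}{\rho}+Ce^{-c\rho^{1/d}} .$$
*In this range every estimator has $\mathcal E\ge c\sigma^2/\rho$, even if it observes the complex numbers inside the modulus in (1).*

We first collect what the two proofs share. We may assume that $\rho$ is large. We may also raise the noise level, because replacing $y_\lambda$ by $|y_\lambda+\sigma'\tilde\varepsilon_\lambda|$, with fresh Gaussian noise, produces data of level $(\sigma^2+\sigma'^2)^{1/2}$.

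To obtain a regular Gaussian field, put $v'(\lambda)=v(\lambda)+\sigma_0\varepsilon'_\lambda$ at the vertices. Here $\sigma_0$ is small, and the $\varepsilon'_\lambda$ are independent standard complex Gaussian vectors, independent of $x$. Let $Z$ consist of all $v'(\lambda)$ and all $V_g(\lambda)+\sigma\varepsilon_\lambda$.

Define the true phases by $\theta_\lambda=\arg(u_\lambda^*v'(\lambda))$. Put $v_+=\gamma_+v'(\mu)$ and $v_-=\gamma_-v'(\lambda)$. The edge errors are then
$$\eta_e=\arg\big(v_+^*u_\mu u_\mu^*\,Y_{\ell/2}(\zeta)\,u_\lambda u_\lambda^*v_-\big). \tag{11}$$
They are determined by $Z$ within distance $2b$ of $\zeta$. Their law is translation invariant. Indeed, a time-frequency shift of $x$, with matching shifts and rotations of the noise, translates $Y_t$ and translates the pairs $(v_+,v_-)$ up to a common phase.

Let $\Xi=(\Xi_+,\Xi_-,\Xi_0)$ denote the three error matrices
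$$\Xi_+=Y_0(\mu)-v_+v_+^*,\qquad \Xi_-=Y_0(\lambda)-v_-v_-^*,\qquad \Xi_0=Y_{\ell/2}(\zeta)-v_+v_-^* .$$

**Lemma III.6.** *Put $\epsilon=|\Xi|/\min|v_\pm|^2$ and $v'=v'(\lambda)$. With absolute implied constants,*
$$\eta_e=\frac{\operatorname{Im}(v_+^*\Xi_0v_-)}{|v_+|^2|v_-|^2}+O(\epsilon^2),\qquad e^{i\theta_\lambda}\sqrt{s_\lambda}\,u_\lambda=v'+\frac{\Xi_-v'}{|v'|^2}-\frac{v'^*\Xi_-v'}{2|v'|^4}v'+O(|v'|\epsilon^2).$$

*Proof.* Both statements are trivial if $\epsilon\ge c$. Otherwise, first order perturbation of a simple eigenvalue gives
$$s_\lambda=|v'|^2+\frac{v'^*\Xi_-v'}{|v'|^2}+O(|v'|^2\epsilon^2),\qquad e^{i\theta_\lambda}u_\lambda=\frac{v'}{|v'|}+\Big(I-\frac{v'v'^*}{|v'|^2}\Big)\frac{\Xi_-v'}{|v'|^3}+O(\epsilon^2).$$
This proves the second formula. In (11), the term $v_+v_-^*$ contributes a positive real number $|v_+|^2|v_-|^2(1+O(\epsilon))$. The term $\Xi_0$ contributes $v_+^*\Xi_0v_-+O(\epsilon|\Xi||v_+||v_-|)$. Taking the argument gives the first formula. ∎

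Let $S=\ell^D\sum_{\lambda\in G}(h_1)_\lambda(h_1)_\lambda^*$. Summing (9) over $G$ gives
$$\|S-I\|_{\rm op}\le\sum_{0\ne\xi\in\mathbb Z^D/\ell}|A_{h_1h_1}(\xi)|. \tag{12}$$
Put $w_\lambda=e^{i\theta_\lambda}\sqrt{s_\lambda}u_\lambda(1)-v_1(\lambda)$. When synchronization succeeds,
$$e^{-i\theta_0}\hat x-Sx=\ell^D\sum_{\lambda\in G}\Big[(e^{i\psi_\lambda}-1)v_1(\lambda)+e^{i\psi_\lambda}w_\lambda\Big](h_1)_\lambda. \tag{13}$$
The squared norm of such a sum is at most $2n$ times the mean square of its coefficients. In particular, the loss $n^{-1}\min_\theta|\hat x-e^{i\theta}x|^2$ is always bounded by
$$CL^{-D}\sum_{\lambda\in G}|Y_0(\lambda)|+C|x|^2/n. \tag{14}$$

### B. Admissible windows

We prove Theorem III.4. The frequencies near the zeros of $A$ must be discarded, and this creates errors with a long range of dependence. The main task is to show that they do not accumulate.

*Parameters.* Assume $\sigma\ge a$. Take $\sigma_0=a$, with $\varepsilon'$ independent of $\varepsilon$. Let $b=a^{-c_1}$, where $c_1=c_1(d)>0$ is small, and define $K$ by $e^{-K^\gamma}=3b^{-1/2}$.

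Choose a unit Schwartz function $h$ with $A_{hh}$ supported within distance $w/4$ of $H$. When $H\ne\mathbb R^D$, it suffices that $h$ or $\hat h$ have small support. Let $h_j=\pi(z_j)h$, where $z_1=0$ and the $z_j$ are the points of norm at most $K/10$ in a fixed sparse lattice in $H$. By (8), the covariance matrices of $v(z)$ and $v'(\lambda)$ lie between $I/2$ and $2I$.

We have $N\asymp K^{\dim H}$ and $\log b\asymp K^\gamma$. Since $\gamma<\dim H$,
$$e^{-cN}=O(b^{-\infty}),\qquad b^{-c}=O(K^{-\infty}).$$
Take $1/N\le\ell<2/N$. By (8), $Z$ is regular.

Let $0\le\chi_0\le1$ be smooth and even, with derivatives bounded uniformly in $K$. We require that it equal 1 on $\{\operatorname{dist}(\xi,H)\le w/2,\ |\xi|\le K/4\}$ and be supported in $\{\operatorname{dist}(\xi,H)\le3w/4,\ |\xi|\le K/2\}$. Let $0\le\phi\le1$ be smooth, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put
$$\chi_1=\chi_0\,\phi(\sqrt b\,|A|),\qquad \chi=\chi_0-\chi_1 .$$
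Since $A$ is Lipschitz and $1/R\le a\ll b^{-1/2}$, admissibility gives
$$R^{-D}\,\#\big(\operatorname{supp}\chi_1\cap\mathbb Z^D/R\big)=O(K^{-\infty}). \tag{15}$$
Since $A(0)=1$, the support of $\chi_1$ stays a fixed distance from the origin.

Each derivative of $m_t$ costs a factor $O(\sqrt b)$. Hence $|\kappa_t(z)|\le C_kb^C(1+|z|/\sqrt b)^{-k}$ for all $k$, and truncation at radius $b$ changes the filter by $O(b^{-\infty})$ in $\ell^1$.

*Local errors.* Let $k_0,k_1$ be the convolution kernels on $\mathbb T$ with multipliers $\chi_0,\chi_1$. Write each error matrix as $X_1+X_2+X_3$, where
$$X_1=-k_1*P_t,\qquad X_2=k_0*P_t-P_t .$$

Lemma III.1 and (15) give $\|X_1\|_2=O(K^{-\infty})$. The entries of $A_t$ have moduli $|A_{hh}(\xi+z_j-z_i-2t\mathbf e)|$. Thus $(1-\chi_0)A_t$ vanishes for $|\xi|\le K/4$ and is $O(|\xi|^{-\infty})$ elsewhere, so $\|X_2\|_2=O(K^{-\infty})$.

The term $X_3$ collects the error in (10), the truncation, the replacement of $v$ by $v'$, and the filtered noise. Given $x$, the variables $y_\lambda^2-\sigma^2-|V_g(\lambda)|^2$ are independent and centered. The filter has $\ell^2$ norm at most $b^Ca^d$. Therefore $\|X_3\|_2\le b^Ca$.

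We obtain $\|\Xi\|_2=O(K^{-\infty})$. By (2) and Gaussian concentration, the event
$$|\Xi|\le1,\qquad N/4\le|v_\pm|^2\le4N \tag{16}$$
fails with probability $O(b^{-\infty})$. On this event $|\eta_e|<\pi/4$, by Lemma III.6. Thus Proposition II.3 applies with $p=O(b^{-\infty})$.

*Accumulation of errors.* We claim that for every test cochain $f$,
$$\operatorname{Var}\sum_ef_e\eta_e=O(K^{-\infty}). \tag{17}$$

View (11) as a function of $(v_+,v_-,\Xi)$. Multiply it by smooth cutoffs in $|v_\pm|^2/N$ and $|\Xi|^2$ that equal 1 on (16) and vanish unless $|\Xi|\le2$ and $N/8\le|v_\pm|^2\le8N$. In that region the top eigenvalues have gaps at least $N/10$, and the number in (11) is $|v_+|^2|v_-|^2(1+O(1/N))$.

The resulting function $\Phi$ is smooth and vanishes at $\Xi=0$. Its first two derivatives are bounded by $N^C$. Hence
$$\partial_v\Phi=O(N^C|\Xi|),\qquad \partial_\Xi\Phi=W(v_+,v_-)+O(N^C|\Xi|), \tag{18}$$
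where $W$ is bounded by $N^C$, is $N^C$-Lipschitz, and is invariant under a common rotation of $v_\pm$.

The difference $\eta_e-\Phi_e$ is bounded and local, and it vanishes on (16). By Lemma II.1(ii), we may replace $\eta$ by $\Phi$ in (17). By the Poincaré inequality, it remains to bound $\mathbb E|\sum_ef_e\nabla\Phi_e|^2$, where the gradient is taken in $(x,\varepsilon,\varepsilon')$. At the cost of a factor $N^C$, we treat one edge direction and one real argument of $\Phi$ at a time. The chain rule gives three kinds of terms.

(a) *Derivatives through $v_\pm$.* By (8), the gradients of these linear forms have a Gram matrix of norm at most $N^C$. By (18), their contribution is at most $N^C|f|^2\|\Xi\|_2^2=O(K^{-\infty})$.

(b) *Derivatives through $X=X_2$ or $X=X_3$.* The gradient of an entry of $P_t(z)$ is a combination of windows centered within distance $K$ of $z$, with Gaussian coefficients. The gradient of $y_\lambda^2$ involves only $g_\lambda$ and the noise coordinate at $\lambda$. The kernel $k_0$ is bounded by $N^C(1+|z|)^{-4D}$, and $k_1$ and $\kappa_t$ are bounded by $b^C(1+|z|)^{-4D}$. From (8) and (2),
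$$\mathbb E|\langle\nabla X_e,\nabla X_{e'}\rangle|\le\min\big\{C\|X\|_2^2,\ B(1+\operatorname{dist}(e,e'))^{-2D}\big\},$$
with $B=N^C$ for $X_2$ and $B=b^C$ for $X_3$. The sum over $e'$ is at most $N^C\sqrt B\,\|X\|_2$. For $c_1$ small, this is $O(K^{-\infty})$ in both cases. Since $|\partial_\Xi\Phi|\le N^C$, the Schur test gives a contribution $O(K^{-\infty})$.

(c) *Derivatives through $X_1$.* Let $\zeta_e$ be the point at which the relevant matrix is evaluated. Put $U_e=f_e\,\partial_\Xi\Phi_e$ and $F(z)=\sum_eU_ek_1(\zeta_e-z)$. Up to sign, the term is $\int_{\mathbb T}F(z)\nabla P(z)\,dz$, where $P$ is a real coordinate of $P_t$. By (8) and the Schur test, its squared norm is at most
$$C\int_{\mathbb T}|F(z)|^2\big(|v^t(z)|^2+|v^{-t}(z)|^2\big)\,dz .$$

At each $z$, the bracket exceeds $8N$ with probability $O(b^{-\infty})$. Also, $|F|$ is dominated by a deterministic function of $L^2(\mathbb T)$ norm at most $b^C$. The expectation is therefore at most $CN\,\mathbb E\int|F|^2+O(b^{-\infty})$. By Plancherel's identity,
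$$\int_{\mathbb T}|F|^2=R^{-D}\sum_\xi\chi_1(\xi)^2|\hat U(\xi)|^2,\qquad \hat U(\xi)=\sum_eU_ee_\xi(\zeta_e).$$
The support of $\chi_1$ lies in the centered cube of side $1/\ell$, so this sum is at most $\ell^{-D}|U|^2$. The remainder in (18) thus contributes $O(K^{-\infty})$.

It remains to treat $U_e=f_eW_e$. The mean of $W_e$ does not depend on $e$. Applying the Poincaré inequality as in (a),
$$\mathbb E|\hat U(\xi)|^2\le N^C\big(|\hat f(\xi)|^2+|f|^2\big).$$
On $\operatorname{supp}\chi_1$ we have $\hat f=0$ for the constant test cochains, and $|\hat f|\le\Omega^{-1/2}\le C/\ell$ for the others. By (15), this term is also $O(K^{-\infty})$. This proves (17).

*Conclusion.* By (17), (5), (6) and Chebyshev's inequality, both $\|\psi_\lambda\|_2$ and the failure probability are $O(K^{-\infty})$. For large $N$, any fixed negative moment of $|v_\pm|$ is bounded. Hence Lemma III.6 gives $\|w_\lambda\|_2=O(K^{-\infty})$. Moreover,
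$$\|(e^{i\psi_\lambda}-1)v_1(\lambda)\|_2\le C\|\psi_\lambda\|_2^{1/2},$$
and the right side of (12) is $O(K^{-\infty})$.

On the success event we use (13). On the failure event we use (14), whose $L^2$ norm is at most $N^C$. We obtain $\mathcal E=O(K^{-\infty})$. Since $K\asymp(\log\rho)^{1/\gamma}$, Theorem III.4 follows. ∎

### C. The Gaussian window

We prove Theorem III.5, starting with the lower bound. By (9), the Gabor frame operator is at most $C\rho I$. Given the noisy complex coefficients, $x$ is therefore Gaussian with covariance at least $\sigma^2(\sigma^2+C\rho)^{-1}I$. The loss dominates $n^{-1}\operatorname{dist}(x,\mathbb C\hat x)^2$, so
$$\mathcal E\ge\frac{n-1}{n}\cdot\frac{\sigma^2}{\sigma^2+C\rho}\ge c\,\frac{\sigma^2}{\rho}.$$

For the upper bound, raise the noise if necessary so that $\sigma\ge e^{-c_0/a^2}$, with $c_0=c_0(d)$ small. Since $a^{-2}=\rho^{1/d}$ and $a^D=1/\rho$, it suffices to prove $\mathcal E\le C\sigma^2a^D$.

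*Parameters.* Take $\ell=a$. Let the $h_j$ be the Hermite functions of total degree at most $m_0$, with $h_1=g$. Put $j_0=2m_0+D+2$. Since $d\ge2$, we can fix $m_0$ so that
$$N=\binom{m_0+d}{d}\ge32(j_0+3).$$
By (8), $v(z)$ and $v'(\lambda)$ have covariance close to $I$. Their norms therefore have bounded negative moments up to order $N$.

Let $b=\sigma^{-c_1}$, with $c_1=c_1(d)$ small. The hypothesis on $\sigma$ ensures $b\ge1/a$. Take $\sigma_0=\sigma^2$, and couple the noises by
$$\sigma\varepsilon_\lambda=\sigma^2\varepsilon'_\lambda(1)+\sigma_1\varepsilon''_\lambda,\qquad \sigma_1^2=\sigma^2-\sigma^4,$$
where $\varepsilon''$ is standard Gaussian and independent of $(x,\varepsilon')$. The covariance of $Z$ is at least $\sigma^4I/2$, so $Z$ is regular.

Let $\chi(\xi)=\chi_*(a\xi)$, where $\chi_*$ is a fixed cutoff equal to 1 on $[-\frac14,\frac14]^D$. The formula for ambiguity functions of Hermite functions [8, §1.9] shows that $|A(\xi)|=e^{-\pi|\xi|^2/2}$ and that
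$$\frac{A_t(\xi)}{A(\xi)}=Q(\xi-2t\mathbf e)\,e^{2\pi t\,\xi\cdot\mathbf e-2\pi t^2},$$
where $Q$ is a matrix polynomial of degree at most $2m_0$. For $|t|\le a/2$ the exponent is bounded on $\operatorname{supp}\chi$. Thus the symbols of $T_t$ and $(T_t-T_0)/a$, and each of their derivatives, are
$$O\big((1+|\xi|)^{2m_0+1}\big). \tag{19}$$
Their kernels are at most $C_ka^{-C}(1+|z|)^{-k}$ for all $k$, so truncation costs $O(\sigma^2)$ in $\ell^1$. By the choice of $c_0$, the error in (10), the effect of $\chi$, and the right side of (12) are also $O(\sigma^2)$.

*Linearization.* Put
$$J_\lambda=2\sigma_1\operatorname{Re}\big(\overline{v'_1(\lambda)}\,\varepsilon''_\lambda\big).$$
This is a function of $Z$ at $\lambda$, because $\sigma_1\varepsilon''_\lambda=V_g(\lambda)+\sigma\varepsilon_\lambda-v_1'(\lambda)$. In each $L^p$ we have $y^2-\sigma^2=|V_g|^2+J+O(\sigma^2)$. Each error matrix thus equals $T_tJ+O(\sigma^2b^C)$, and $T_tJ=O(\sigma b^C)$.

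**Lemma III.7.** *Let $T$ be an entry of $T_t$ or $(T_t-T_0)/a$, or its complex conjugate. Let $F$ be a random function on a translate of $\Lambda$, determined by $(x,\varepsilon')$. Write $\partial_a^{\mathbf j}$ for difference quotients of step $a$. For $2\le p\le8$,*
$$\Big\|\sum_\zeta F(\zeta)\,TJ(\zeta)\Big\|_p^2\le C\sigma^2\sum_{|\mathbf j|\le j_0}\sum_\zeta\|\partial_a^{\mathbf j}F(\zeta)\|_{2p}^2 .$$

*Proof.* Divide the symbol by $(1+\Omega/a^2)^{j_0/2}$. By (19), the quotient and its derivatives are $O((1+|\xi|)^{-D-1})$, so the corresponding filter has bounded $\ell^1$ norm. Hence $T$ is the composition of this filter with $(1+\Delta/a^2)^{j_0/2}$, plus a truncation error of bounded $\ell^1$ norm.

Move the differences onto $F$, and write the sum as $\sum_\lambda F'(\lambda)J_\lambda$. Given $(x,\varepsilon')$, it is centered Gaussian with variance at most $2\sigma^2\sum|F'(\lambda)v'_1(\lambda)|^2$. The inequalities of Minkowski, Hölder and Young finish the proof. ∎

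Put
$$W_e=\frac{v_+v_-^*}{|v_+|^2|v_-|^2},\qquad \eta^{\rm lin}_e=\operatorname{Im}\operatorname{tr}\big(W_e^*\,T_{a/2}J(\zeta)\big).$$
By Lemma III.6 and the bounds on negative moments,
$$\|\eta_e-\eta_e^{\rm lin}\|_2\le\sigma^2b^C,\qquad \mathbb P(|\eta_e|\ge\pi/4)\le C\,\mathbb E\epsilon^8\le\sigma^8b^C .$$
Thus Proposition II.3 applies. Let $f$ be a test cochain. Lemma III.7, with the crude bound $2/a\le2b$ for each difference quotient, gives the first estimate below. Lemma II.1(ii) and (5) give the second:
$$\Big\|\sum_ef_e\eta_e^{\rm lin}\Big\|_8\le\sigma b^C,\qquad \operatorname{Var}\sum_ef_e(\tilde\eta_e-\eta_e^{\rm lin})\le\sigma^4b^C. \tag{20}$$
Since $\mathbb E\eta^{\rm lin}=0$, the failure probability (6) is at most $\sigma^4b^C$. The bound (14) has bounded fourth moment, so failure contributes at most $\sigma^3b^C$ to $\mathcal E$.

Let $\psi^{\rm lin}=\Delta^{-1}\delta^*\eta^{\rm lin}$. Let $w^{\rm lin}_\lambda$ be the first coordinate of the term linear in $\Xi_-$ in Lemma III.6, with $T_0J(\lambda)$ substituted for $\Xi_-$. We use
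$$|e^{i\psi}-1-i\psi^{\rm lin}|\le\min(2,|\psi-\psi^{\rm lin}|)+|\psi^{\rm lin}|^2,\qquad \|\min(2,|X|)\|_3\le C\|X\|_2^{2/3}.$$
Together with (20) and Hölder's inequality, these show that the bracket in (13) equals
$$i\psi^{\rm lin}_\lambda v_1(\lambda)+w^{\rm lin}_\lambda+O_{L^2}(\sigma^{4/3}b^C).$$
For $c_1$ small, $\sigma^{8/3}b^C\le\sigma^2a^D$. All contributions are now accounted for except that of
$$U=a^D\sum_\lambda\big(i\psi_\lambda^{\rm lin}v_1(\lambda)+w_\lambda^{\rm lin}\big)g_\lambda .$$

*The linear term.* By (12), $|U|^2\le2a^D\sum_\mu|\langle U,g_\mu\rangle|^2$. It is therefore enough to prove $\mathbb E|\langle U,g_\mu\rangle|^2\le C\sigma^2a^D$ for each $\mu\in\Lambda$.

We first check that the weights are smooth. Let $W_t^0(z)=P_t(z)/|P_t(z)|^2$. Near any $z_0$, the vectors $v^{\pm t}(z_0+z)$ equal $(V_{\pi(z)\pi(\pm t\mathbf e)h_j}(z_0))_j$ up to a common phase. The derivatives of the latter at $z=0$ are Gaussian with bounded variance. So a derivative of $W^0$ of order $j\le j_0+1$ in $(t,z)$ is bounded by a polynomial in such Gaussians times $(1+1/\min|v^{\pm t}|)^{j+2}$. By the choice of $N$, it is bounded in $L^{16}$.

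Replacing $v$ by $v'$ changes the weights by $O(\sigma^2)$ in $L^{16}$, and $\sigma^2a^{-j_0-1}\le1$. Consequently $W_e$ and $(W_e-W_0^0(\zeta))/a$ have difference quotients of order at most $j_0$ bounded in $L^{16}$. The same holds for $|v'|^{-2}$ and $v'v'^*/|v'|^4$.

Similarly, $G_j(z)=v_j(z)\langle g_z,g_\mu\rangle$ is a smooth Gaussian field on $\mathbb T$. By (8), each of its derivatives is $O((1+\operatorname{dist}(z,\mu))^{-D-1})$ in each $L^p$. The corresponding bounds on difference quotients up to order $j_0$ persist with $v'$ in place of $v$. Applying Lemma III.7 and the Leibniz rule,
$$\Big\|a^D\sum_\lambda w^{\rm lin}_\lambda\langle g_\lambda,g_\mu\rangle\Big\|_2^2\le C\sigma^2a^{2D}\sum_\lambda(1+\operatorname{dist}(\lambda,\mu))^{-2D-2}\le C\sigma^2a^D .$$

For the phase term, we use that $W_0^0$ and $T_0J$ are Hermitian, so the trace of their product is real. This gains a factor $a$:
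$$\frac{\eta_e^{\rm lin}}a=\operatorname{Im}\operatorname{tr}\Big(W_e^*\,\frac{T_{a/2}-T_0}{a}J(\zeta)+\Big(\frac{W_e-W^0_0(\zeta)}a\Big)^*T_0J(\zeta)\Big). \tag{21}$$
Moreover,
$$a^D\sum_\lambda\psi^{\rm lin}_\lambda G_1(\lambda)=\sum_eF_e\,\frac{\eta_e^{\rm lin}}a,\qquad F=a^{D+1}\delta\Delta^{-1}G_1 .$$
The field $F$ is Gaussian, and difference quotients commute with $\delta\Delta^{-1}$. By (4), for $|\mathbf j|\le j_0$,
$$\sum_e\|\partial_a^{\mathbf j}F_e\|_8^2\le Ca^{2D+2}\cdot a^{-2}\big(a^Da^{-2D}+a^{-D}\big)\le Ca^D .$$
Now (21), the Leibniz rule and Lemma III.7 bound the second moment of the phase term by $C\sigma^2a^D$. This proves Theorem III.5. ∎

### D. One-dimensional signals

For $d=1$ the obstruction comes from time-frequency localization alone. For arbitrary vectors $\phi_i\in\mathbb C^M$, put
$$\Gamma_1=\sum_i\min_{|c|=1}|\pi(1,0)\phi_i-c\phi_i|^2,\qquad \Gamma_2=\sum_i\min_{|c|=1}|\pi(0,1)\phi_i-c\phi_i|^2,\qquad \Gamma=\sqrt{\Gamma_1\Gamma_2}.$$
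For the Gabor frame in (1), each of the $\rho M$ summands is $O(1/M)$. Hence $\Gamma\le C(g)\rho$.

**Theorem III.8.** *Let $x\in\mathbb C^M$ and $\varepsilon$ be independent standard complex Gaussian vectors, and let $\sigma>0$. Every estimator based on the data $|\langle x,\phi_i\rangle+\sigma\varepsilon_i|$ satisfies*
$$1-\mathcal E\le\frac C{\log M}+C\Big(\frac{\Gamma\,\mathcal E}{\sigma^2\log M}\Big)^{1/2},$$
*with $C$ absolute. In particular, $\mathcal E\ge c\min\{1,\sigma^2\log M/\Gamma\}$ for large $M$, and $\mathcal E\ge1-o(1)$ if $\Gamma/\sigma^2=o(\log M)$.*

*Proof.* We may assume that $M$ is large. Only upper bounds on the two sums are used, so we may also assume $\Gamma_1,\Gamma_2>0$.

Order the nonzero integer points $(k,l)\in[0,M/2)^2$ by their cost $\Gamma_1k^2+\Gamma_2l^2$. For $j\le M/4$, the $j$th point has cost at most $2j\Gamma$. Indeed, the rectangle $[0,\sqrt{j\Gamma/\Gamma_1}]\times[0,\sqrt{j\Gamma/\Gamma_2}]$ contains more than $j$ integer points. If one side has length at least $M/2$, that side alone contains $j$ allowed points.

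Let $U_j$ be the time-frequency shift by the $j$th point. Let $B_r$ run through the Hermitian matrices
$$\frac{U_j+U_j^*}{2\sqrt j},\qquad \frac{U_j-U_j^*}{2i\sqrt j},\qquad j\le M/4 .$$
With $\varkappa=\sum_{j\le M/4}1/j\asymp\log M$, they satisfy
$$\sum_rB_r^2=\varkappa I,\qquad \operatorname{tr}B_rB_s=0\ \ (r\ne s),\qquad \sum_r\|B_r\|_{\rm op}\le C\sqrt M. \tag{22}$$
By the triangle inequality and the bound on the costs, there are real numbers $\beta_{ri}$ with $\sum_i|(B_r-\beta_{ri})\phi_i|^2\le4\Gamma$.

Put $z_i=\langle x,\phi_i\rangle+\sigma\varepsilon_i$. The joint density of $(x,z)$ is proportional to $\exp(-|x|^2-\sigma^{-2}\sum_i|z_i-\langle x,\phi_i\rangle|^2)$. The flow $x\mapsto e^{itB_r}x$, $z_i\mapsto e^{it\beta_{ri}}z_i$ preserves Lebesgue measure, $|x|$ and the data. If $\mathcal L_r$ is its generator, integration by parts gives $\mathbb E\mathcal L_rF=\mathbb E[FS_r]$, where
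$$S_r=\frac2\sigma\operatorname{Im}\sum_i\bar\varepsilon_i\,\langle x,(B_r-\beta_{ri})\phi_i\rangle .$$
Thus $\mathbb E[S_rS_s\mid x]=x^*Q_{rs}x$, where $Q_{rs}$ has trace norm at most $8\Gamma/\sigma^2$.

Condition on any internal randomness of the estimator. Let $u$ be a unit vector, determined by the data, with $\hat x\in\mathbb Cu$. Put
$$\mathcal E'=M^{-1}\mathbb E|x-\langle x,u\rangle u|^2\le\mathcal E,\qquad w=\sum_rS_rB_rx .$$
Apply the integration by parts to $F_r=\operatorname{Im}(\langle B_rx,u\rangle\overline{\langle x,u\rangle})$, and sum over $r$. Since $\langle w,x\rangle$ is real,
$$\varkappa M(1-\mathcal E')-\mathbb E\sum_r|\langle B_rx,u\rangle|^2=\mathbb E\operatorname{Im}\big\langle w,\langle x,u\rangle u-x\big\rangle\le\big(M\mathcal E'\,\mathbb E|w|^2\big)^{1/2}. \tag{23}$$

The sum on the left is at most the Frobenius norm of the Gram matrix of the vectors $B_rx$. By (22), the second moment of that norm is
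$$\sum_{r,s}\big(|\operatorname{tr}B_sB_r|^2+|B_sB_r|^2\big)\le CM^2+\varkappa^2M\le C'M^2 .$$
The Gaussian fourth moment formula and (22) also give
$$\mathbb E|w|^2=\sum_{r,s}\big(\operatorname{tr}Q_{rs}\operatorname{tr}B_sB_r+\operatorname{tr}Q_{rs}B_sB_r\big)\le C\varkappa M\Gamma/\sigma^2 .$$
Insert both bounds in (23), divide by $\varkappa M$, and use $\mathcal E'\le\mathcal E$. ∎

For one-dimensional signals, bounded redundancy and a fixed positive noise level thus allow size-independent accuracy only with measurement vectors that are poorly localized in time and frequency. The random window of [19] is of this kind. By Theorem III.4, for random signals in two or more dimensions a single localized window suffices.

## IV. REFERENCES

[1] Emmanuel Abbe, Laurent Massoulié, Andrea Montanari, Allan Sly, and Nikhil Srivastava. Group synchronization on grids. *arXiv:1706.08561*, 2017.

[2] Rima Alaifari and Philipp Grohs. Gabor phase retrieval is severely ill-posed. *arXiv:1805.06716*, 2018.

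[3] Rima Alaifari and Matthias Wellershoff. Phase retrieval from sampled Gabor transform magnitudes: Counterexamples. *arXiv:2010.01078*, 2020.

[4] Boris Alexeev, Afonso S. Bandeira, Matthew Fickus, and Dustin G. Mixon. Phase retrieval with polarization. *SIAM Journal on Imaging Sciences*, 7(1):35–66, 2014.

[5] Afonso S. Bandeira, Yutong Chen, and Dustin G. Mixon. Phase retrieval from power spectra of masked signals. *arXiv:1303.4458*, 2013.

[6] Jian-Feng Cai, Zhibo Jin, Tong Wu, and Ruizhe Xia. Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns. *arXiv:2609.30825*, 2026.

[7] Eric Dennis, Alexei Kitaev, Andrew Landahl, and John Preskill. Topological quantum memory. *Journal of Mathematical Physics*, 43, 2002.

[8] Gerald B. Folland. *Harmonic Analysis in Phase Space*. Princeton University Press, 1989.

[9] Christophe Garban and Thomas Spencer. Continuous symmetry breaking along the Nishimori line. *arXiv:2109.01617*, 2021.

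[10] Dennis C. Ghiglia and Mark D. Pritt. *Two-Dimensional Phase Unwrapping*. Wiley, 1998.

[11] Philipp Grohs and Martin Rathmair. Stable Gabor phase retrieval for multivariate functions. *arXiv:1903.01104*, 2019.

[12] Gao Huang and Song Li. PhaseLift for coded diffraction patterns: Optimal sampling rate. *arXiv:2608.02450*, 2026.

[13] Mark Iwen, Brian Preskitt, Rayan Saab, and Aditya Viswanathan. Phase retrieval from local measurements: Improved robustness via eigenvector-based angular synchronization. *Applied and Computational Harmonic Analysis*, 48, 2020.

[14] Svante Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[15] B. Ya. Levin. *Lectures on Entire Functions*. American Mathematical Society, 1996.

[16] N. David Mermin. Absence of ordering in certain classical systems. *Journal of Mathematical Physics*, 8, 1967.

[17] Götz E. Pfander and Palina Salanevich. Robust phase retrieval algorithm for time-frequency structured measurements. *SIAM Journal on Imaging Sciences*, 12(2):736–761, 2019.

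[18] J. M. Rodenburg and R. H. T. Bates. The theory of super-resolution electron microscopy via Wigner-distribution deconvolution. *Philosophical Transactions of the Royal Society A*, 339, 1992.

[19] Palina Salanevich and Götz E. Pfander. Polarization based phase retrieval for time-frequency structured measurements. In *Sampling Theory and Applications (SampTA)*, 2015.
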